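# A Short Proof of the Query Complexity Bound for Sequential Classification-Based Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification-based optimization minimizes a black-box function by sampling from regions that a classifier predicts to be good. For its sequential form, Hu, Qian, and Yu (2017) bounded the query complexity in terms of the generalization errors of the classifiers and the KL divergences of their training distributions. The known analysis transfers each error to the uniform distribution by Pinsker's inequality, and then accumulates success probabilities over the iterations. In this paper, we prove the bound without either step. We compare the volumes of a few sets and bound one geometric waiting time, using no outside result. The proof covers adaptively learned classifiers and solution spaces of any volume. It gives an explicit constant, depending only on the balancing parameter and the shrinking rate, and we show that this constant is the best possible.

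## Introduction

Derivative-free optimization is used when a function can be evaluated but not differentiated, as in direct policy search. Classification-based methods alternate between learning a promising region and sampling from it. Their analysis began with the sampling-and-learning framework (Yu and Qian 2014). It was developed for the batch-mode algorithm RACOS (Yu, Qian, and Hu 2016) under two conditions, error-target dependence and shrinking rate. Hu, Qian, and Yu (2017) introduced the sequential algorithm SRACOS, and their main theorem (Theorem 1 there) bounds the query complexity of sequential algorithms under the same conditions.

Han et al. (2025) revisited this theorem. They observed that the terms in its denominator can be negative, and argued that the accuracy of the classifiers matters less than it suggests. They then proved a different bound, which takes as an assumption that each learned region covers a fixed fraction of the target.

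In this paper, we keep the original conditions and the original bound, and simplify the proof. The key observation is that the shrinking rate already limits the classification error: a small region and a small sublevel set have a small symmetric difference. This crude estimate loses only an additive term, which the uniform samples of the algorithm make up for. Since the sublevel sets are nested, a single lower bound on the success probability then holds at every late iteration. The training distributions play no part in the argument.

The following sections give the background, the results, and a conclusion. All proofs are in the appendix.

## Background

Let $X\subseteq\mathbb R^n$ be compact with volume $\#X>0$, and let $f:X\to\mathbb R$ be measurable with a minimizer $x^*$. For measurable $D\subseteq X$, write $|D|=\#D/\#X$ for its relative volume and $\mathcal U_D$ for the uniform distribution on it. As in the earlier papers, the sublevel sets, the target, and the positive region of a hypothesis $h:X\to\{-1,+1\}$ are
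$$D_\alpha=\{x: f(x)\le\alpha\},\qquad D_\epsilon=\{x: f(x)-f(x^*)\le\epsilon\},\qquad D_h=\{x: h(x)=+1\}.$$

The known analysis has three parts.[^1]

1. The chance that a sample from $D_h$ hits $D_\epsilon$ is bounded in terms of the error of $h$ under $\mathcal U_X$ (Yu and Qian 2014, Lemma 3; Yu, Qian, and Hu 2016).
2. That error is bounded by the error under the training distribution plus a KL term, through Pinsker's inequality (Yu and Qian 2014; Yu, Qian, and Hu 2016).
3. The failure probabilities of all iterations are multiplied, with the samples treated as independent, which produces an average success probability (Yu and Qian 2014, Theorem 1).

We keep the idea of the first part, and rederive it as inequality (3) below. We remove the second part, and replace the third by a waiting time with one fixed rate.

[^1]: We were unable to consult the online appendix of Hu, Qian, and Yu (2017). This description follows the proofs of Yu and Qian (2014) and the account of Han et al. (2025), who also restate the two conditions in Definition 2.

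## Analysis of Sequential RACOS

### Algorithm

A sequential classification-based optimization algorithm first evaluates $r$ independent uniform samples $x_1,\dots,x_r$. In each iteration $t>r$, it has a labeling threshold $\alpha_t$, and it learns a hypothesis $h_t$ with $|D_{h_t}|>0$ under a training distribution $\mathcal D_t$. These may depend on the past and on internal randomness. It then evaluates one solution
$$x_t\sim\mathcal S_t=\lambda\,\mathcal U_{D_{h_t}}+(1-\lambda)\,\mathcal U_X .$$
The error region of $h_t$ is the symmetric difference $E_t=D_{\alpha_t}\,\Delta\,D_{h_t}$, and its generalization error is $R_{\mathcal D_t}=\mathcal D_t(E_t)$. Let $\tau$ be the first $t$ with $x_t\in D_\epsilon$.

Two features of the setting are implicit in (Hu, Qian, and Yu 2017), so we spell them out.

*Thresholds.* The thresholds do not increase, and they do not fall below the target level before the target is found:
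$$D_\epsilon\subseteq D_{\alpha_t}\subseteq D_{\alpha_s}\qquad\text{whenever } r<s\le t\le\tau. \tag{1}$$
This is automatic for SRACOS. Its positive set holds the $k$ best solutions seen, so $\alpha_t$ is the $k$-th smallest of $f(x_1),\dots,f(x_{t-1})$. For preset thresholds, both inclusions are part of the setting of Yu and Qian (2014).

*Budget.* The budget $N>r$ only tells the loop when to stop. Since the bound to be proved can exceed $N$, we count queries with the loop left running. One may instead stop learning at iteration $N$ and keep $(\alpha_t,h_t)=(\alpha_N,h_N)$ afterwards. This is a special case, in which the conditions below are needed only for $t\le N$.

### Query complexity

We use the complexity measure of Yu and Qian (2014) and the two conditions of Yu, Qian, and Hu (2016).

**DEFINITION 1** ($(\epsilon,\delta)$-Query Complexity)
*For $\epsilon>0$ and $0<\delta<1$, the $(\epsilon,\delta)$-query complexity is the least $M$ such that $\Pr(\tau>M)\le\delta$.*

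**DEFINITION 2** (Error-Target Dependence and Shrinking Rate)
*An algorithm has error-target $\theta$-dependence if, for all $\epsilon>0$ and $t>r$,*
$$-\theta|D_\epsilon|\le|D_\epsilon\cap E_t|-|D_\epsilon|\,|E_t|\le\theta|D_\epsilon| .$$
*It has $\gamma$-shrinking rate if $|D_{h_t}|\le\gamma|D_{\alpha_t}|$ for all $t>r$.*

Usually $\theta$ and $\gamma$ are taken to be the least such numbers, but we do not need this. The bound of Hu, Qian, and Yu (2017) is $O(\max\{Q,N\})$, where
$$Q=\frac1\mu\ln\frac1\delta,\qquad \mu=|D_\epsilon|\left((1-\lambda)+\frac{\lambda}{\gamma(N-r)}\sum_{s=r+1}^N\Phi_s\right),$$
$$\Phi_s=\left(1-R_{\mathcal D_s}-\#X\sqrt{\tfrac12D_{KL}(\mathcal D_s\|\mathcal U_X)}-\theta\right)|D_{\alpha_s}|^{-1}.$$
The bound has no content when $\mu\le0$, and we then set $Q=\infty$. The following is their theorem, with its constant made explicit.

**THEOREM 1**
*Let $\epsilon>0$, $0<\delta<1$ and $0\le\lambda<1$. Every sequential classification-based optimization algorithm with error-target $\theta$-dependence and $\gamma$-shrinking rate satisfies*
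$$\Pr\bigl(\tau>N+\lceil CQ\rceil\bigr)\le\delta,\qquad\text{where } C=\frac{1+\lambda/\gamma}{1-\lambda}. \tag{2}$$
*Thus its $(\epsilon,\delta)$-query complexity is at most $(C+2)\max\{Q,N\}=O(\max\{Q,N\})$.*

For an adaptive learner, $Q$ is a random variable determined by the first $N$ iterations. Inequality (2) holds for this random $Q$, and the last sentence of the theorem then applies to any deterministic upper bound on it.

The proof gives two further facts with no extra work.

- It uses only the nonnegativity of the error and KL terms. So both can be deleted, and the average of the $\Phi_s$ can be replaced by $(1-\theta)/|D_{\alpha_N}|$.
- Suppose $\mu\ge2(1+1/\gamma)|D_\epsilon|$, that is, the bound promises a speedup of at least $2(1+1/\gamma)$ over uniform search. Then the first inequality in (5) below shows that $C$ can be replaced by $2$, for every $\lambda\in[0,1]$.

### On the constant

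The original statement does not say what its $O(\cdot)$ hides. The next result shows that the dependence on $\lambda$ and $\gamma$, and the exclusion of $\lambda=1$, are forced by the statement itself. It is not needed for the proof of Theorem 1.

**THEOREM 2**
*Fix $0<\delta<1$, $N>r$, $\gamma>0$ and $0\le\lambda<1$. For every $c<C$, some instance of Theorem 1 with deterministic $Q$ has $(\epsilon,\delta)$-query complexity greater than $c\max\{Q,N\}$. If $\gamma\le\frac12\le\lambda$, this holds for every $c<C/8$ even under the requirement $\mathcal D_t=\mathcal S_t$. For $\lambda=1$, the query complexity can be infinite while $Q$ is finite.*

These instances use a preset threshold and a fixed hypothesis, so they concern the general class of algorithms and not the particular learner of SRACOS. They also have small $\#X$.

Under the additional assumption $\#X\ge1$, the earlier argument gives an absolute constant, provided that $Q\le N-r$ or that the learned hypotheses are reused. We include this variant for completeness, in a form valid for adaptive learners. Its proof does use Pinsker's inequality, and we claim no new idea for it.

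**THEOREM 3**
*Let $\#X\ge1$ and $0\le\lambda\le1$, and assume (1) and the two conditions for $t\le N$. Suppose that any queries after the $N$-th reuse $\mathcal S_{r+1},\dots,\mathcal S_N$ cyclically. Then $\Pr(\tau>M)\le\delta$ for*
$$M=r+(N-r)\left\lceil\frac{Q}{N-r}\right\rceil\le N+Q.$$
*In particular, if $Q\le N-r$, then $M=N$ and nothing is reused.*

## Conclusion

The query complexity bound for sequential classification-based optimization follows from a comparison of volumes and a geometric waiting time, with the best constant that the general statement allows. Up to this constant, the bound is governed by the error-target dependence, the shrinking rate and the size of the last sublevel set. The generalization error and the shift of the training distribution need no separate analysis.

## Appendix

### Proof of Theorem 1

Let $r<s\le N<t$, and consider the moment before $x_t$ is drawn in a run that has not yet hit $D_\epsilon$. Put $q=|D_\epsilon\cap D_{h_t}|/|D_{h_t}|$. Given everything so far, $x_t$ hits $D_\epsilon$ with probability
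$$p_t=\lambda q+(1-\lambda)|D_\epsilon|.$$

Since $D_\epsilon\subseteq D_{\alpha_t}$, each point of $D_\epsilon$ lies in $D_{h_t}$ or in $E_t$. The first part has relative volume $q|D_{h_t}|$. By error-target dependence, the second has relative volume at most $|D_\epsilon|(|E_t|+\theta)$. Hence
$$(1-\theta)|D_\epsilon|\le q\,|D_{h_t}|+|D_\epsilon|\,|E_t|. \tag{3}$$

By the shrinking rate and (1), we have $|D_{h_t}|\le\gamma|D_{\alpha_s}|$ and $|E_t|\le|D_{\alpha_t}|+|D_{h_t}|\le(1+\gamma)|D_{\alpha_s}|$. Dividing (3) by $|D_{\alpha_s}|$ therefore gives
$$|D_\epsilon|\,\Phi_s\le\frac{(1-\theta)|D_\epsilon|}{|D_{\alpha_s}|}\le\gamma q+(1+\gamma)|D_\epsilon|. \tag{4}$$

Insert (4) for each $s$ in the definition of $\mu$, and use $|D_\epsilon|\le p_t/(1-\lambda)$:
$$\mu\le p_t+\lambda(1+1/\gamma)|D_\epsilon|\le C\,p_t. \tag{5}$$

Now condition on the first $N$ iterations, which fixes $\mu$ and $Q$. If $\tau\le N$ or $\mu\le0$, the event in (2) does not occur. Otherwise, by (5), each later query hits with probability at least $\mu/C$, given that all earlier queries missed. So the next $\lceil CQ\rceil$ queries all miss with probability at most
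$$(1-\mu/C)^{\lceil CQ\rceil}\le e^{-\mu Q}=\delta. \qquad\blacksquare$$

### Proof of Theorem 2

Let $X=[0,v]$, $f(x)=x/v$, and $\alpha_t=a$ for all $t$. We use two instances, the second only when $\gamma\le\frac12$.

| Instance | $a$ | $D_{h_t}$ | $\mathcal D_t$ | $R_{\mathcal D_t}$ |
|---|---|---|---|---|
| I | $\frac1{2(1+\gamma)}$ | $(av,\,v/2]$ | $\mathcal U_{(v/2,\,v]}$ | $0$ |
| II | $\frac1{2(1-\gamma)}$ | $(v/2,\,av]$ | $\mathcal S_t$ | $\frac{1-\lambda}2$ |

In both, $|D_{h_t}|=\gamma a=\gamma|D_{\alpha_t}|$ and $E_t=[0,v/2]$. As $|E_t|=\frac12$, error-target dependence holds with $\theta=\frac12$. The KL divergence is finite and independent of $v$. So $\Phi_t$ has a value $\Phi$ independent of $t$ and $\epsilon$, and as $v\to0$,
$$\Phi\to\frac{\frac12-R_{\mathcal D_t}}{a}=\begin{cases}1+\gamma&\text{in I,}\\ \lambda(1-\gamma)&\text{in II.}\end{cases}$$

Take $\epsilon<\min\{a,\frac12\}$. Then (1) holds, $|D_\epsilon|=\epsilon$, and $D_{h_t}$ is disjoint from $D_\epsilon$. Thus, for $M\ge r$,
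$$\Pr(\tau>M)=(1-\epsilon)^r\bigl(1-(1-\lambda)\epsilon\bigr)^{M-r}. \tag{6}$$

Let $\lambda<1$, fix $v$ small enough that $\mu>0$, and let $\epsilon\to0$. By (6), the query complexity is asymptotic to $\ln(1/\delta)/((1-\lambda)\epsilon)$. Also $Q\to\infty$, so the ratio of the query complexity to $\max\{Q,N\}$ tends to
$$\frac{1-\lambda+\lambda\Phi/\gamma}{1-\lambda}.$$
As $v\to0$, this tends to $C$ in instance I. In instance II with $\gamma\le\frac12\le\lambda$, its limit is at least
$$\frac{\lambda^2(1-\gamma)}{\gamma(1-\lambda)}\ge\frac{\lambda}{4\gamma(1-\lambda)}\ge\frac{\gamma+\lambda}{8\gamma(1-\lambda)}=\frac C8 .$$

Finally, let $\lambda=1$. Instance I has finite $Q$ for small $v$. But (6) equals $(1-\epsilon)^r$ for every $M\ge r$, which exceeds $\delta$ for small $\epsilon$. $\blacksquare$

### Proof of Theorem 3

We use two classical results.

- *Pinsker's inequality* (Tsybakov 2009, Lemma 2.5): for distributions $P,P'$ and any event $E$, we have $P'(E)\le P(E)+\sqrt{D_{KL}(P\|P')/2}$.
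- *Ville's inequality* (Ville 1939): a nonnegative supermartingale with initial value at most $1$ ever reaches $1/\delta$ with probability at most $\delta$.

Define $q$ and $p_t$ as in the proof of Theorem 1, now for every $t>r$. For $r<t\le\min\{N,\tau\}$, inequality (3) holds with the same derivation. Pinsker's inequality and $\#X\ge1$ give
$$|E_t|\le R_{\mathcal D_t}+\#X\sqrt{\tfrac12D_{KL}(\mathcal D_t\|\mathcal U_X)}.$$
Together with (3) and the shrinking rate, this yields $|D_\epsilon|\Phi_t\le\gamma q$. Hence $\sum_{t=r+1}^Np_t\ge(N-r)\mu$ whenever $\tau>N$. The $p_t$ repeat cyclically, so $\tau>M$ implies
$$\sum_{t=r+1}^Mp_t\ge(M-r)\mu\ge\ln\frac1\delta .$$

Let $Z_t=\mathbb I[\tau>t]\exp\bigl(\sum_{s=r+1}^tp_s\bigr)$ for $t\ge r$. Since $(1-p)e^p\le1$, this is a nonnegative supermartingale with $Z_r\le1$. The event $\tau>M$ forces $Z_M\ge1/\delta$, so it has probability at most $\delta$. $\blacksquare$
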